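# Index-free Truss Queries on Labeled Graphs: Beating $m^{3/2}$ at Almost Every Level

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of the topological constraint behind truss-based community search on labeled graphs, which requires every edge of a community to lie in at least $k$ of its triangles. On a graph with $m$ edges, triangle weights can be computed in $O(m^{1.42})$ time. Enforcing the constraint takes $O(m^{3/2})$ time by peeling, and polynomial improvements were known only for small $k$. We show that this bound can be beaten at almost every level $k$ of every graph.

For each fixed $0<\delta\le 0.15$, we give a randomized algorithm that runs in $O(m^{3/2-\delta/120})$ time and, with high probability, computes the maximal $k$-truss exactly for all but at most $2m^{\delta}$ values of $k$ simultaneously. It thus finds every truss number within additive error $2m^\delta$. It finds all of them exactly if no truss number is shared by more than $m^{1-\delta}$ edges. Slight label noise removes the exceptions for a single query: if nodes drop out independently with probability at least $m^{-1/2+3\delta}$, then any level fixed in advance is computed exactly within the same expected time. The algorithms use fast matrix multiplication. The exceptional levels remain open in the worst case.

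## 1 INTRODUCTION

Many networks carry labels on their nodes, such as research areas, interests or biological functions. A basic query on such a network names a seed node and some labels, and asks for a cohesive group of matching nodes around the seed. A standard measure of cohesion is the *$k$-truss* [5], a subgraph in which every edge lies in at least $k$ triangles. The maximal $k$-truss is found by *peeling*, which deletes edges with too few triangles until none is left. Doing so for every level $k$ gives the *truss decomposition*, a hierarchy with up to $\sqrt{2m}$ nonempty levels on a graph with $m$ edges.

**Example 1.1.** Five researchers carry the label DB. Four of them have collaborated pairwise, and the fifth has worked with two of the four. For $k=2$, peeling deletes both edges of the fifth researcher. A DB query from any of the other four returns their clique.

**Applications.** Truss computations occur both offline and online. The index of the attributed truss community model [11] stores truss decompositions of the graph and of its single-label subgraphs. An index-free method has to peel the subgraph selected by the query labels after the query arrives.

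**Prior works.** Peeling takes $O(m^{3/2})$ time [15], which is cubic in the number of nodes on dense graphs. The work that motivates this paper [1] criticizes topological models for their strictness and their computational overhead, and replaces them with conductance under label-aware triangle weights. The known bounds support that choice. The triangles on all edges can be counted in $O(m^{1.42})$ time by matrix multiplication [2], whereas each step of peeling depends on the previous ones. To our knowledge, matrix multiplication has accelerated peeling only for small $k$ [4] or with a constant-factor error [6]. This leaves the question of how much of the overhead is inherent.

**Our work.** We show that the $m^{3/2}$ cost can be confined to a few levels, whatever the graph. Two observations let us batch the steps of peeling into matrix products.

First, a set of $\Delta$ nodes accounts for at most $\Delta$ triangles on any edge that avoids it. We can therefore postpone expensive work at individual nodes until $\Delta$ of them are waiting, and serve them with one product. This gives every truss number within $O(\Delta)$.

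Second, this coarse answer splits exact peeling into independent jobs. Apart from a few large jobs, they fall into groups that work on nearly the same adjacency matrix, so they can share products with no loss of accuracy.

Our contributions are as follows. All algorithms are randomized and correct with high probability, and $0<\delta\le0.15$ is fixed.

- We introduce *postponed peeling*. For $0<\varepsilon\le 1/20$, it finds all truss numbers of an $n$-node graph within $O(n^{2\varepsilon})$ in $n^{3-\varepsilon+o(1)}$ time (Section 3).
- We compute all but at most $2m^\delta$ levels exactly in $O(m^{3/2-\delta/120})$ time. There are no exceptions if no truss number is shared by more than $m^{1-\delta}$ edges (Section 4).
- If each node independently loses its query labels with probability at least $m^{-1/2+3\delta}$, we compute any level fixed in advance within the same expected time. We also show that an exponent saving linear in $\delta$ is best possible, unless the full exact problem has an exponent below $3/2$ (Section 5).

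These results are asymptotic. The algorithms use fast matrix multiplication and superlinear working memory, and we make no claim about practical speed.

## 2 PRELIMINARIES & LITERATURE REVIEW

We first formulate the problem and state the tools we use, and then review related work.

### 2.1 Notations and Problem Formulation

**Notations.** Graphs are simple and undirected, and we identify a subgraph with its edge set. The neighbors of $u$ in $H$ form the set $N_H(u)$. The *support* of an edge $uv$ is $\mathrm{sup}_H(uv)=|N_H(u)\cap N_H(v)|$, and each common neighbor is the *apex* of a triangle on $uv$. A subgraph $H$ is a *$k$-truss* if $\mathrm{sup}_H(e)\ge k$ for all $e\in H$.

The union of all $k$-trusses of $G$ is a $k$-truss, denoted $T_k(G)$ or $T_k$. For $k\le0$ it equals $G$. The *truss number* $\tau(e)$ is the largest $k$ with $e\in T_k$, and the *shell* at level $k$ is $T_k\setminus T_{k+1}$. We repeatedly use the following principle.

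**(P)** Let $T_k\subseteq H\subseteq G$. An edge with $\mathrm{sup}_H(e)<k$ is not in $T_k$. If $H$ has no such edge, then $H=T_k$.

We work on a word RAM and assume that inputs are sufficiently large. The notation $\tilde O$ hides polylogarithmic factors. "With high probability" means with probability $1-O(1/m)$.

**Definition 1 (Truss Query).** *Given a labeled graph, query labels $L_q$, a seed $s$ and a level $k$, let $G$ be the subgraph induced by the nodes with a label in $L_q$. The answer is the connected component of $s$ in $T_k(G)$.*

The triangles of $G$ are the query motif instances of [1]. Forming $G$ and extracting a component take linear time. From now on, $G$ is the input and $m$ is its number of edges. We do not treat the additional distance constraint and label score of [11].

**Definition 2 (Decomposition with Exceptions).** *A truss decomposition with exceptions consists of a finite set $\mathcal E$ of positive integers and, for every edge $e$, the value*
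$$\tau_{\mathcal E}(e)=\max\{k\notin\mathcal E: 0\le k\le\tau(e)\}.$$

For each $k\notin\mathcal E$, this gives $T_k=\{e:\tau_{\mathcal E}(e)\ge k\}$ exactly. Moreover, $0\le\tau(e)-\tau_{\mathcal E}(e)\le|\mathcal E|$ for every edge.

**Tools.** Let $\omega<2.4$ be the exponent of matrix multiplication. We use three published results.

- **(F1)** The integer product of an $n\times n$ and an $n\times r$ zero-one matrix can be computed in $n^{2+o(1)}$ time when $r\le n^{0.3}$. This is the bound of [13] with the dimensions permuted.
- **(F2)** All $t$ triangles of an $m$-edge graph can be listed in time $\big(m^{2\omega/(\omega+1)}+m^{3(\omega-1)/(\omega+1)}t^{(3-\omega)/(\omega+1)}\big)m^{o(1)}$ [3]. For $t=O(m^{3/2-a})$ with $a\ge0$, this is at most $O(m^{1.42})+m^{3/2-3a/17+o(1)}$.
- **(F3)** The supports of all edges can be computed in $O(m^{1.42})$ time [2]. One enumerates the triangles at nodes of degree at most $m^{0.42}$ and squares the adjacency matrix of the other nodes.

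### 2.2 Related Work

Table 1 summarizes the closest results.

**Table 1: Truss algorithms. Here $t$ is the number of triangles and $\alpha$ is the arboricity.**

| Method | Output | Time |
|---|---|---|
| [4, 15] | all levels, exact | $O(m\alpha)\le O(m^{3/2})$ |
| [4] | levels up to $k$, exact | $m^{2\omega/(\omega+1)+o(1)}k^{1/(\omega+1)}$ |
| [6] | $\max_e\tau(e)$, factor $2+\epsilon$ | $O(\epsilon^{-1}m^{2\omega/(\omega+1)})$ |
| [6] | $\max_e\tau(e)$, factor $1\pm\epsilon$ | $\tilde O(\epsilon^{-3}\min\{1,\frac{m}{t+1}\}\,m\alpha)$ |
| Ours | all but $2m^\delta$ levels, exact | $O(m^{3/2-\delta/120})$ |

**Exact Decomposition.** The closest work is by Burkhardt, Faber and Harris [4]. Their bound in Table 1 is below $m^{3/2}$ when $k<m^{(3-\omega)/2}$. It gives no saving at $k=\Theta(\sqrt m)$, even if $\omega=2$. Couto and Fernandes [8] prove conditional lower bounds for maintaining trusses under updates, which is a different problem from ours.

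**Approximate Decomposition.** Conte, Grossi, Marino and Versari [6] estimate the largest truss number by sampling triangles. When that number is $\Theta(n)$, their bound is subcubic only for additive errors above $n^{2/3}$. Ours is subcubic for every polynomial error. They also give evidence, through triangle detection, that any such worst-case speedup needs fast matrix multiplication.

**Borrowed Techniques.** Correcting an outdated matrix product from a short list of changes is standard in dynamic algebraic algorithms [9]. Our watches are a randomized relative of watched literals [14] and of distributed threshold monitoring [7]. RECEIPT [12] splits a peeling hierarchy into coarse ranges and refines them independently, in order to gain parallelism. The new steps here are the postponement of a few nodes and the sharing of matrix products between ranges.

## 3 THE POSTPONED PEELING FRAMEWORK

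In this section we compute a coarse version of the whole hierarchy. Until Section 4.4, the graph $G$ has $n$ nodes and is stored as an adjacency matrix. We fix an integer $y$ with $2\le y\le n^{1/20}$, which will be the speedup, and put
$$\Delta=y^2,\qquad B=\lceil n/y\rceil,\qquad J=\lceil n/\Delta\rceil+2 .$$

### 3.1 Peeling with Watches and Snapshots

Ordinary peeling spends $\Theta(n)$ time per deletion on updating supports. We instead recompute the support of an edge only when a random sample suggests that it has dropped. Let $H$ be the current graph, and let $\theta\ge0$ be an integer threshold that never decreases. A monitored edge is either *alert* or *quiet*, and it starts alert.

**Definition 3 (Watch).** *Let $e$ be an alert edge with known support $\sigma\ge\theta$. To watch $e$, set its margin to $\mu=\sigma-\theta+\Delta$, and mark each current triangle on $e$ independently with probability $\pi=\min\{1,30\ln n/\mu\}$. The edge becomes quiet. It turns alert again as soon as a triangle marked in this watch is destroyed, or $\theta$ has grown by at least $\mu/2$.*

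To recompute supports quickly, we keep a *snapshot* $\hat N(u)\supseteq N_H(u)$ of each neighborhood. We also keep the list $D(u)=\hat N(u)\setminus N_H(u)$ and the table
$$C[u,v]=|\hat N(u)\cap\hat N(v)|.$$
The support of $uv$ equals $C[u,v]$ minus the number of nodes of $D(u)\cup D(v)$ that lie in both snapshots. It is therefore available in $O(1+|D(u)|+|D(v)|)$ time. We call $u$ *stale* if $|D(u)|\ge B$.

Algorithm 1 uses two operations.

- **Examine$(e)$** computes $\mathrm{sup}_H(e)$. It deletes $e$ if the support is below $\theta$, and watches $e$ otherwise.
- **Refresh$(X)$**, for $|X|\le\Delta$, sets $\hat N(u)=N_H(u)$ for all $u\in X$ and recomputes the rows and columns of $C$ indexed by $X$. By (F1) it takes $n^{2+o(1)}$ time.

**Algorithm 1: Postponed Peeling**

```
Input: graph G, parameter y      Output: H_0 ⊇ H_1 ⊇ ... ⊇ H_J
 1  H ← G; H_0 ← G; take exact snapshots; make all edges alert
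 2  for j = 1, ..., J do
 3      θ ← jΔ
 4      loop
 5          if at least Δ nodes are stale: Refresh(Δ of them)
 6          else if an alert edge e has no stale endpoint: Examine(e)
 7          else: exit loop
 8      X ← the set of stale nodes
 9      while X ≠ ∅ do
10          Refresh(X)
11          while an alert edge e meets X but meets no stale node of X do
12              Examine(e)
13          X ← the set of stale nodes of X
14      H_j ← H
```

We call one iteration of Line 2 a *phase*. Lines 4–7 postpone stale nodes until a full batch is waiting. Lines 8–13 settle the last, incomplete batch. They admit no new node to $X$, since otherwise one stale node could trigger another in a long chain of nearly empty batches.

### 3.2 Theoretical Properties of Postponed Peeling

**Theorem 3.1.** *With probability $1-O(n^{-7})$, Algorithm 1 runs in $n^{3+o(1)}/y$ time, and each $H_j$ is a $(j-2)\Delta$-truss that contains $T_{j\Delta}$.*

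In particular, $H_J$ is empty. If $j$ is the last index with $e\in H_j$, then $(j-2)\Delta\le\tau(e)<(j+1)\Delta$.

To prove the theorem, we first analyze watches in a form that Section 4 can reuse.

**Lemma 3.2.** *Consider an algorithm that never deletes a quiet edge, and whose choices depend on the marks only through the alerts raised so far. With probability $1-O(n^{-7})$:*

*(a) every quiet edge has support greater than $\theta-\Delta$ at all times;*

*(b) every edge is watched $O(\log^2n)$ times;*

*(c) watches and alerts cost $\tilde O(n/\Delta)$ time per watch, plus $O(n^2)$ per increase of $\theta$.*

**Proof.** Successive margins of an edge are strictly decreasing integers in $[\Delta,n+\Delta)$, so there are at most $n^3$ watches in total.

While $e$ is quiet, each deletion destroys at most one triangle on $e$, and the marks of its intact triangles have not influenced the algorithm. We may therefore give each watch its own infinite sequence of independent coins of bias $\pi$, and let the $i$-th coin decide whether the $i$-th destroyed triangle is marked. Let $Y$ be the position of the first success. Conditioned on the history at the start of the watch, $Y$ is geometric with parameter $\pi$.

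(a) Since $\mu\ge4$, we have $\Pr[Y>\mu/2]\le(1-\pi)^{\mu/3}\le n^{-10}$. Suppose that $Y\le\mu/2$ in every watch. Then a quiet edge has lost fewer than $\mu/2$ triangles during its current watch, and $\theta$ has grown by less than $\mu/2$. Its support minus $\theta$ was $\mu-\Delta$ when the watch began, so it is still greater than $-\Delta$.

(b) Call a watch *long* if $Y\ge1/(2\pi)$. This has probability at least $1/2$, conditioned on the history and on the coins of the earlier watches of the edge. After a long watch, the next margin of the edge is at most
$$\mu-\min\{Y,\mu/2\}\le\mu\Big(1-\frac1{60\ln n}\Big).$$
Hence an edge has at most $\ell$ long watches, for some $\ell=\Theta(\log^2n)$. By a Chernoff bound, it has more than $10\ell$ watches with probability at most $n^{-10}$.

(c) Select each node as a candidate apex with probability $\pi$, by drawing the geometric gaps between selected nodes. There are $O(n\log n/\Delta)$ candidates, except with probability $n^{-10}$. For each candidate that forms a triangle with $e$, store a pointer to the watch at the other two edges. A deletion reads the pointers at the deleted edge and ignores those of expired watches. When $\theta$ grows, we scan all edges.

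A union bound over all watches and edges completes the proof. □

The next lemma bounds the work spent on snapshots.

**Lemma 3.3.** *Throughout Algorithm 1, $|D(u)|\le2B$ for every $u$. The algorithm calls Refresh $O(n/y)$ times.*

**Proof.** In Lines 4–7, a node loses an edge only when it is not stale. The same holds in Lines 9–13 while the node belongs to $X$. Now consider a node that is left out of $X$ in Line 8, or that leaves $X$ in Line 13. It is not stale at that moment. For the rest of the phase it loses only edges to nodes of $X$, of which there are fewer than $\Delta$. Thus $|D(u)|\le B+\Delta\le2B$.

Each call in Line 5 clears at least $\Delta B$ list entries, and at most $n^2$ entries are ever created. So there are at most $n^2/(\Delta B)\le n/y$ such calls.

A node that remains in $X$ after an iteration of Lines 9–13 has lost at least $B$ edges in that iteration. Since $X$ only shrinks, a phase has at most $n/B+1\le y+1$ iterations. There are $O(n/y^2)$ phases, so Line 10 is executed $O(n/y)$ times. □

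**Proof of Theorem 3.1.** Assume the conclusions of Lemma 3.2. Up to the end of phase $j$, an edge is deleted only if its exact support is below $j\Delta$. By (P), $T_{j\Delta}\subseteq H_j$.

Let $X_0\supseteq X_1\supseteq\dots\supseteq X_r=\emptyset$ be the successive values of $X$ in phase $j$, so that $|X_0|<\Delta$. Fix $e\in H_j$, and let $i$ be the first index such that $e$ avoids $X_i$.

The edge $e$ is quiet at the moment $X_i$ is defined. For $i=0$, this follows from the exit condition in Line 7. For $i>0$, the edge meets $X_{i-1}$ but none of its stale nodes, so it follows from the exit condition in Line 11. By Lemma 3.2(a), the support of $e$ then exceeds $(j-1)\Delta$.

Every edge deleted later in the phase meets $X_i$. Since $e$ avoids $X_i$, any triangle that $e$ loses has its apex in $X_i$. There are fewer than $\Delta$ such triangles, so $\mathrm{sup}_{H_j}(e)\ge(j-2)\Delta$.

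It remains to bound the time. The initial table takes $O(n^{2.4})$ time. There are $\tilde O(n^2)$ examinations, each costing $\tilde O(B+n/\Delta)=\tilde O(n/y)$. The refreshes cost $n^{3+o(1)}/y$ by Lemma 3.3.

To find the edges in Lines 6 and 11, we keep a queue of alert edges, rebuilt in $O(n^2)$ time after each refresh and each increase of $\theta$. Between rebuilds the set of stale nodes only grows, so an ineligible edge can be dropped from the queue. The rebuilds cost $O(n^3/y)$ in total. □

## 4 INDEX-FREE TRUSS DECOMPOSITION

We now turn the coarse hierarchy into exact answers. The following is our main result.

**Theorem 4.1.** *Fix $0<\delta\le0.15$. There is a randomized algorithm that, given any graph with $m$ edges, runs in $O(m^{3/2-\delta/120})$ time and with high probability returns a truss decomposition with exceptions $\mathcal E$ such that:*

*(i) $|\mathcal E|\le2m^\delta$;*

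*(ii) every level in $\mathcal E$ exceeds $m^{1/2-\delta/19}$;*

*(iii) $\mathcal E=\emptyset$ if no shell has more than $m^{1-\delta}$ edges.*

Section 4.4 derives it from the following version for $n$-node graphs, which we prove first.

**Theorem 4.2.** *For every integer $2\le y\le n^{1/20}$, a truss decomposition with at most $2y^6$ exceptions can be computed in $n^{3+o(1)}/y$ time, with probability $1-O(n^{-6})$. Each exceptional level is within $3y^2$ of a level whose shell has more than $n^2/(5y^6)$ edges.*

### 4.1 Jobs and Windows

Assume the conclusion of Theorem 3.1, and put $H_j=\emptyset$ for $j>J$.

**Definition 4 (Job).** *For $0\le j<J$, job $j$ is the task of computing $T_k$ for $j\Delta\le k<(j+1)\Delta$. Its window is $W_j=H_j\setminus H_{j+3}$. The job is large if $|W_j|>n^2/y^4$, and small otherwise.*

The graph $H_{j+3}$ is a $(j+1)\Delta$-truss, so $H_{j+3}\subseteq T_k\subseteq H_j$ for every level $k$ of job $j$. The job therefore has to decide only the edges of its window. Each edge lies in at most three windows, which gives
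$$\sum_j|W_j|\le\tfrac32n^2. \tag{1}$$

We let $\mathcal E$ consist of the levels of the large jobs. By (1), $|\mathcal E|\le\frac32y^4\Delta\le2y^6$. Also,
$$W_j\subseteq T_{(j-2)\Delta}\setminus T_{(j+3)\Delta}.$$
So a window is covered by at most $5\Delta$ shells, all within $3\Delta$ of each level of the job. If the job is large, one of these shells has more than $n^2/(5y^6)$ edges. This proves the claims about $\mathcal E$ in Theorem 4.2. It remains to run the small jobs.

### 4.2 Index-free Two-stage Algorithm

**Stage I: coarse peeling.** We run Algorithm 1, and save a copy of the snapshots, lists and table together with each $H_j$. This adds $O(n^2J)=O(n^3/y^2)$ time. By Lemma 3.3, any support in $H_j$ can afterwards be retrieved in $O(B)$ time.

**Stage II: exact peeling.** Each small job runs Algorithm 2 on its own copy of $H_j$. Its window edges are monitored with the fixed threshold $\theta=(j+2)\Delta$.

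An edge whose support is found to be below $\theta$ stops being monitored. It becomes *critical* and receives an exact counter. When the counter is below the current level, the edge stops being critical and becomes *doomed*, meaning that it awaits deletion. We write $K(u)$ for the set of nodes joined to $u$ by a critical edge.

**Algorithm 2: Job $j$**

```
Input: H_j, W_j      Output: the level at which each edge is deleted
 1  H ← H_j; θ ← (j+2)Δ; make all edges of W_j alert
 2  for k = jΔ, ..., (j+1)Δ − 1 do
 3      loop
 4          if a critical edge has counter < k: make it doomed
 5          else if an edge e is alert:
 6              σ ← sup_H(e)
 7              if σ ≥ θ: watch e, else: make e critical with counter σ
 8          else if H has a doomed edge uw:
 9              for v in K(u) ∩ N_H(w): decrement the counter of uv
10              for v in K(w) ∩ N_H(u): decrement the counter of wv
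11              delete uw from H
12          else: exit loop                          // now H = T_k
```

**Lemma 4.3.** *Under the conclusions of Theorem 3.1 and Lemma 3.2, we have $H=T_k$ whenever Line 12 is reached. Each counter is decremented at most $2\Delta$ times.*

**Proof.** Lines 9–10 visit exactly the critical edges that share a triangle with $uw$, so every counter equals the support of its edge. An edge is doomed only when its support is below the current level. By (P), $T_k\subseteq H$.

At Line 12, every remaining window edge is critical or quiet. A critical edge has support at least $k$. A quiet edge has support greater than $\theta-\Delta>k$. The other edges of $H$ form the $(j+1)\Delta$-truss $H_{j+3}$. Hence $H$ is a $k$-truss, and $H=T_k$.

A counter starts below $(j+2)\Delta$. Because Line 4 has priority, it is decremented only while it is at least $j\Delta$. □

### 4.3 Complexity Analysis

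We first group the small jobs by the value of $\lfloor|H_j|\,y^2/n^2\rfloor$. There are at most $y^2$ groups. The *base graph* $A$ of a group is the largest $H_j$ among its jobs, and we also write $A$ for its adjacency matrix. Since the graphs $H_j$ are nested, every job $j$ of the group satisfies $H_j\subseteq A$ and
$$|A\setminus H_{j+3}|\le n^2/y^2+n^2/y^4\le2n^2/y^2. \tag{2}$$

Put $\beta=y^3$. A *request* asks for the integer products of $A$ with $\beta+1$ zero-one vectors.

**Lemma 4.4.** *Under the conclusions of Lemma 3.2, a small job $j$ can be executed with at most $6|W_j|/B$ successive requests and $\tilde O(n^2+|W_j|\,n/y)$ further time.*

**Proof.** Partition the nodes into blocks $V_1,\dots,V_\beta$ of size at most $\lceil n/\beta\rceil$. The job keeps its own snapshots $\hat N(u)$ and $\hat K(u)$ of $N_H(u)$ and $K(u)$, together with lists of the changes made since they were taken. All these sets are stored as bit vectors. For each ordered pair $(u,w)$ with $uw\in W_j$, the job stores
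$$c_0(u,w)=|\hat N(u)\cap\hat N(w)|,\qquad c_b(u,w)=|\hat K(u)\cap\hat N(w)\cap V_b|\quad(1\le b\le\beta).$$
Initially the snapshots are exact. The values $c_0$ come from the copy saved in Stage I, and all other values are zero. Initialization takes $O(n^2+|W_j|(B+\beta))$ time, and $B+\beta=O(n/y)$.

Whenever $B$ changes have accumulated at a node $u$, we renew both snapshots of $u$ and all entries that involve $u$. A window edge causes at most three changes at each endpoint, when it becomes critical, becomes doomed and is deleted. So there are at most $6|W_j|/B$ renewals.

*Cost of a renewal.* We request the products of $A$ with the indicator vectors of $\hat N(u)$ and of $\hat K(u)\cap V_1,\dots,\hat K(u)\cap V_\beta$. This gives the entries $c_0(u,w),\dots,c_\beta(u,w)$ for all $w$, but with $N_A(w)$ in place of $\hat N(w)$.

We have $N_{H_{j+3}}(w)\subseteq\hat N(w)\subseteq N_A(w)$. Hence every node $v\in N_A(w)\setminus\hat N(w)$ corresponds to an edge $vw\in A\setminus H_{j+3}$. Such a node affects only $c_0(u,w)$ and the entry for the block containing $v$. One pass over $A\setminus H_{j+3}$ therefore corrects all these entries.

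For the reversed pairs, $c_0(w,u)=c_0(u,w)$. The entries $c_b(w,u)$ are obtained by one pass over $W_j$, because $v\in\hat K(w)$ implies $vw\in W_j$. By (2), a renewal takes one request and $O(n^2/y^2+n\beta)=O(n^2/y^2)$ time. All renewals together take $O(|W_j|\,n/y)$ time.

*Cost of Lines 6–7.* For a pair $(u,w)$, the $\beta+1$ intersection sizes for the current sets follow from the stored entries and the change lists of $u$ and $w$, in $O(B+\beta)$ time. By Lemma 3.2, Lines 6–7 take $\tilde O(|W_j|\,n/y)$ time in total.

*Cost of Lines 9–10.* We compute the current value of $|K(u)\cap N_H(w)\cap V_b|$ for every $b$, and scan only the blocks where it is positive. We do the same with $u$ and $w$ exchanged. Each scanned block yields at least one decrement. By Lemma 4.3, the total time is
$$O\big(|W_j|(B+\beta+\Delta n/\beta)\big)=O(|W_j|\,n/y).$$

Finally, for Line 4 we test a counter whenever it is created or changed, and scan the window whenever $k$ grows. This takes $O(|W_j|\Delta)$ time. □

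The requests of one job depend on each other, but those of different jobs do not. This allows us to batch them.

**Proof of Theorem 4.2.** Lemma 3.2 holds for Stage I and for all jobs with probability $1-O(n^{-6})$. By (1) and Lemma 4.4, the time outside requests is $\tilde O(n^2J+n^3/y)=\tilde O(n^3/y)$.

We run the jobs of each group side by side, in rounds. In a round, every unfinished job advances to its next request. All requested vectors are then multiplied by the common matrix $A$, in bundles of at most $\lfloor n^{0.3}\rfloor$ vectors.

A small job makes at most $6n^2/(y^4B)\le6n/y^3$ requests. Hence all groups together need $O(n/y)$ rounds, and each round has at most one incomplete bundle. By (1), there are $O(ny)$ requests in total, containing $O(ny^4)$ vectors. The number of bundles is therefore
$$O\big(n/y+ny^4/n^{0.3}\big)=O(n/y),$$
because $y^5\le n^{1/4}$. By (F1), they take $n^{3+o(1)}/y$ time.

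By Lemma 4.3, the jobs determine $T_k$ for every $k\notin\mathcal E$ below $J\Delta$, and all higher levels are empty. One pass over the edges per job yields $\tau_{\mathcal E}$. The claims about $\mathcal E$ were proved in Section 4.1. We abort the algorithm if it exceeds its time bound. □

### 4.4 Graphs of Arbitrary Density

High levels involve few nodes, and low levels involve few triangles. We treat the two ranges separately.

**Proof of Theorem 4.1.** Put
$$k_0=\lceil m^{1/2-\delta/19}\rceil,\qquad n=\lceil2m^{1/2+\delta/19}\rceil,\qquad y=\lfloor m^{\delta/6}\rfloor .$$
Since $\delta\le0.15$, we have $y\le m^{1/40}\le n^{1/20}$.

*High levels.* At most $n$ nodes have degree greater than $k_0$. Let $G^+$ be the subgraph they induce, padded with isolated nodes to size $n$. Every node of a $k$-truss has degree at least $k+1$, so $T_k(G^+)=T_k(G)$ for all $k\ge k_0$. Applying Theorem 4.2 to $G^+$ takes time
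$$m^{3/2+3\delta/19-\delta/6+o(1)}=m^{3/2-\delta/114+o(1)}$$
and leaves at most $2y^6\le2m^\delta<k_0$ exceptions. Choose a level $k_1\in[2k_0,3k_0]$ that is not exceptional. We now know $T_{k_1}(G)$.

*Low levels.* Consider the triangles of $G$ that have an edge outside $T_{k_1}$. Peeling $G$ with threshold $k_1$ destroys all of them, and it destroys fewer than $k_1$ per deletion. So there are $O(m^{3/2-\delta/19})$ such triangles.

To list them, take three copies of the node set. Join the first two copies by the edges of $G\setminus T_{k_1}$, and join the other two pairs of copies by all edges of $G$. This graph has at most $6m$ edges. Its triangles are exactly the copies of the required ones, each of which appears between one and six times. By (F2), we list them in $O(m^{1.42})+m^{3/2-3\delta/323+o(1)}$ time. Ordinary peeling on this list then gives the truss number of every edge outside $T_{k_1}$, in time nearly linear in $m$ and the length of the list.

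Both parts take $O(m^{3/2-\delta/120})$ time. Let $\mathcal E$ consist of the exceptions above $k_1$, so that (i) and (ii) hold. For (iii), any level of $\mathcal E$ is within $3y^2\le k_0$ of a shell of $G^+$ with more than $n^2/(5y^6)\ge m^{1-\delta}$ edges. That shell has level at least $k_0$, so it is also a shell of $G$. □

## 5 THE REMAINING LEVELS

The exceptional levels lie next to very large shells, and these shells may hold most of the edges. We now ask what can be said about a query that falls on such a level.

### 5.1 Robustness under Label Noise

The experiments of [1] withhold labels from nodes at random. A node that loses all its query labels disappears from $G$. We show that a very small rate of such losses suffices to answer any given query quickly.

**Theorem 5.1.** *Fix $0<\delta\le0.15$. Let $G$ be any graph with $m$ edges and let $k$ be any level. Obtain $G'$ by deleting each node $v$ independently with probability $p_v\ge p=m^{-1/2+3\delta}$. Given $G'$, $k$ and $m$, one can compute $T_k(G')$ with high probability in expected time $O(m^{3/2-\delta/120})$.*

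On a graph with $n$ nodes and $\Theta(n^2)$ edges, the rate $p$ removes only $O(n^{6\delta})$ nodes in expectation. The proof rests on the fact that a large shell is unlikely to land just below the chosen level.

**Lemma 5.2.** *Let $g=\lceil2m^\delta\rceil$ and $k\ge m^{1/2-\delta/19}$. Then $\mathbb E\,|T_{k-g}(G')\setminus T_k(G')|=O(m^{1-\delta/3})$.*

**Proof.** Put $\eta=4g/k<1$. Obtain $G''$ from $G'$ by deleting each remaining node independently with probability $\eta$. We show that this extra deletion shifts the hierarchy by $g$ levels, although it barely changes the distribution of the relevant nodes.

Condition on $G'$, and fix a peeling sequence with threshold $k$ from $G'$ to $T_k(G')$. For each deleted edge $e$, let $F_e$ be the set of apexes of its triangles at the moment of deletion, so that $|F_e|<k$. The probability that at least $k-g$ nodes of $F_e$ survive in $G''$ is at most
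$$\Pr[\mathrm{Bin}(k,\eta)\le g]\le e^{-g}.$$

Suppose that this happens for no $e$. Then $T_{k-g}(G'')\subseteq T_k(G')$. Otherwise, the first edge $e$ of $T_{k-g}(G'')$ in the peeling sequence would have at least $k-g$ surviving apexes in $F_e$. Hence
$$\mathbb E|T_{k-g}(G'')|\le\mathbb E|T_k(G')|+m^2e^{-g}. \tag{3}$$

Since $k-g\ge k/2$, the maximal $(k-g)$-truss of an induced subgraph of $G$ depends only on which nodes of degree greater than $k/2$ in $G$ are present. There are at most $4m/k$ such nodes.

Such a node $v$ is present in $G'$ with probability $a=1-p_v$, and in $G''$ with probability $a(1-\eta)$. The Kullback–Leibler divergence of the second law from the first is zero if $a=0$. Otherwise it is at most $(a\eta)^2/(a(1-a))\le\eta^2/p$. By independence and Pinsker's inequality, the two joint laws have total variation distance at most
$$\eta\sqrt{\frac{2m}{kp}}=O\big(m^{\delta+1/2}\,k^{-3/2}\,p^{-1/2}\big)=O(m^{-8\delta/19}).$$
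Thus $\mathbb E|T_{k-g}(G')|\le\mathbb E|T_{k-g}(G'')|+O(m^{1-\delta/3})$. Combining this with (3) and $T_k(G')\subseteq T_{k-g}(G')$ proves the lemma. □

**Proof of Theorem 5.1.** We may assume $k\ge1$. Pad $G'$ with isolated edges to size $m$, and apply Theorem 4.1. If $k\notin\mathcal E$, we are done.

Otherwise $k>m^{1/2-\delta/19}$, and some level $k'\in[k-g,k)$ is not exceptional. Compute the supports in $T_{k'}(G')$ by (F3), and peel it with threshold $k$ in the ordinary way. Only edges of $W=T_{k-g}(G')\setminus T_k(G')$ are deleted. Deleting $uv$ takes $\tilde O(\min\{d(u),d(v)\})$ time, where $d$ denotes the degree in $G'$.

For any $z>0$, at most $2m/z$ nodes have degree greater than $z$. Separating the edges that join two such nodes gives
$$\sum_{uv\in W}\min\{d(u),d(v)\}\le z|W|+\frac{2m}{z}\cdot2m .$$
For nonempty $W$ and $z=2m/\sqrt{|W|}$, the right side is $4m\sqrt{|W|}$. By Lemma 5.2 and Jensen's inequality, the expected peeling time is $\tilde O(m^{3/2-\delta/6})$. If the algorithm of Theorem 4.1 fails, peeling still takes $\tilde O(m^{3/2})$ time, which contributes negligibly to the expectation. □

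### 5.2 The Worst Case

We have not removed the exceptions in the worst case, and we prove no lower bound for them. The next two results locate the remaining difficulty. The first shows that the saving $\delta/120$ in Theorem 4.1 cannot be raised above $3\delta$ without solving the full problem. It uses the blow-up gadget of [6].

**Theorem 5.3.** *Let $0<\delta<1/2$ and $3\delta<\gamma\le 1/2$. Suppose that a truss decomposition with $O(m^\delta)$ exceptions can be computed in $O(m^{3/2-\gamma})$ time. Then the exact truss decomposition can be computed in $O(m^c)$ time for some $c<3/2$.*

**Proof.** Replace every node by $r$ pairwise nonadjacent copies, and every edge by a complete bipartite graph between the copies of its endpoints. The new graph has $M=r^2m$ edges. Its maximal $k$-truss is invariant under permuting the copies of any node, so it is the blow-up of a subgraph of $G$. Blowing up multiplies supports by $r$. Hence each copy $e'$ of $e$ has truss number $r\tau(e)$.

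Take $r=\Theta(m^{\delta/(1-2\delta)})$, with a constant large enough that the new graph has fewer than $r$ exceptions. Then $\tau(e)=\lceil\tau_{\mathcal E}(e')/r\rceil$. The time is $O(M^{3/2-\gamma})=O(m^{(3/2-\gamma)/(1-2\delta)})$. This exponent is below $3/2$ because $\gamma>3\delta$. □

The second result concerns the integer version of online matrix-vector multiplication [10]. An algorithm receives an $n\times n$ zero-one matrix and then up to $n$ zero-one vectors. It must return each integer product before it sees the next vector.

**Theorem 5.4.** *Suppose that this problem can be solved in $O(n^{3-\gamma})$ total time, for some $0<\gamma\le1/2$. Then the exact truss decomposition can be computed with high probability in $O(m^{3/2-\gamma/400})$ time.*

**Proof.** Let $y\le n^{\gamma/10}$. We show that the large jobs of Theorem 4.2 can also be run in $n^{3+o(1)}/y$ time. The proof of Lemma 4.4 uses the smallness of a job only to bound the cost of a renewal.

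A renewal can instead be carried out with at most $\beta+1$ products with each of two matrices, whose rows are the indicator vectors of the sets $\hat N(w)$ and $\hat K(w)$ respectively. Each renewal changes one row of each matrix. We restart the online algorithm on the current matrices after every $r=\lceil n^{1-\gamma/2}\rceil$ renewals, noting that $r(\beta+1)\le n$. Rows changed since the last restart are multiplied directly.

By (1), there are $O(y^4)$ large jobs and $O(ny)$ renewals. The renewals therefore take time
$$O\big((y^4+ny/r)\,n^{3-\gamma}+ny\cdot\beta\cdot rn\big)=O(y^4n^{3-\gamma/2})=O(n^3/y).$$
If the online algorithm is randomized, we amplify it by majority vote. Correct products are unique, so the vectors do not depend on its coins until it first errs.

Thus Theorem 4.2 holds with $\mathcal E=\emptyset$ for these values of $y$. The proof of Theorem 4.1 with $\delta=0.3\gamma$ uses $y\le m^{\gamma/20}\le n^{\gamma/10}$ and gives the stated bound. □

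## 6 CONCLUSION

We studied whether the truss constraint used in labeled community search inherently costs $m^{3/2}$ time. On every graph, all but $2m^\delta$ levels can be computed exactly, and together, in polynomially less time. Under slight label noise, any level fixed in advance can be computed in polynomially less expected time. Whether the levels next to very large shells admit such a speedup in the worst case remains open. A lower bound of $m^{3/2-o(1)}$ for them would imply that integer online matrix-vector multiplication needs essentially cubic time.

## REFERENCES

[1] Anonymous. Index-free Query Processing for Local Clustering on Labeled Graphs: A Motif-aware Approach. Manuscript.

[2] Noga Alon, Raphael Yuster, and Uri Zwick. 1997. Finding and counting given length cycles. *Algorithmica* 17, 3.

[3] Andreas Björklund, Rasmus Pagh, Virginia Vassilevska Williams, and Uri Zwick. 2014. Listing triangles. In *ICALP*.

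[4] Paul Burkhardt, Vance Faber, and David G. Harris. 2020. Bounds and algorithms for graph trusses. arXiv:1806.05523.

[5] Jonathan Cohen. 2008. *Trusses: Cohesive subgraphs for social network analysis*. Technical report, National Security Agency.

[6] Alessio Conte, Roberto Grossi, Andrea Marino, and Luca Versari. 2020. Efficient estimation of graph trussness. arXiv:2010.00967.

[7] Graham Cormode, S. Muthukrishnan, and Ke Yi. 2008. Algorithms for distributed functional monitoring. In *SODA*.

[8] Yan S. Couto and Cristina G. Fernandes. 2025. Hardness of dynamic core and truss decompositions. arXiv:2509.13584.

[9] Camil Demetrescu and Giuseppe F. Italiano. 2000. Fully dynamic transitive closure: Breaking through the $O(n^2)$ barrier. In *FOCS*.

[10] Monika Henzinger, Sebastian Krinninger, Danupon Nanongkai, and Thatchaphol Saranurak. 2015. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *STOC*.

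[11] Xin Huang and Laks V. S. Lakshmanan. 2017. Attribute-driven community search. *Proceedings of the VLDB Endowment* 10, 9.

[12] Kartik Lakhotia, Rajgopal Kannan, Viktor Prasanna, and Cesar A. F. De Rose. 2020. RECEIPT: Refine coarse-grained independent tasks for parallel tip decomposition of bipartite graphs. *Proceedings of the VLDB Endowment* 14, 3.

[13] François Le Gall. 2012. Faster algorithms for rectangular matrix multiplication. In *FOCS*.

[14] Matthew W. Moskewicz, Conor F. Madigan, Ying Zhao, Lintao Zhang, and Sharad Malik. 2001. Chaff: Engineering an efficient SAT solver. In *DAC*.

[15] Jia Wang and James Cheng. 2012. Truss decomposition in massive networks. *Proceedings of the VLDB Endowment* 5, 9.
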